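# THE PRICE OF DETERMINISTIC NOISE IN PLATEAU-FREE QUASI-CONVEX FEASIBILITY PROBLEMS WITH EXACT FUNCTION VALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** When unit quasi-subgradients carry deterministic noise of size $R\le 1$, the known guarantees of quasi-subgradient methods stop at a noise floor. We determine, up to logarithmic factors, how many oracle queries it takes to go below that floor. We consider a fixed number of Hölder quasi-convex constraints without plateaus, on a compact convex subset of $\mathbb R^n$, and we assume that function values are exact. Let $\kappa$ be the ratio of the diameter of the set to the length scale of the required accuracy, and suppose that $R\kappa\ge256$ and $n$ is large. If noise is the only inexactness, the complexity of randomized methods is $\widetilde\Theta(n\min\{R^2\kappa^2,n\})$, while that of deterministic methods is $\widetilde\Theta(n\min\{\kappa^2,n\})$. Both statements also hold for convex Lipschitz constraints. In the quasi-convex class, if the noise is added to $\varepsilon$-quasi-subgradients, the randomized complexity also becomes $\widetilde\Theta(n\min\{\kappa^2,n\})$, for every $\varepsilon>0$. In our upper bounds, the extra cost of the noise does not depend on the number of constraints.

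**Keywords.** Quasi-convex feasibility problem; Quasi-subgradient method; Deterministic noise; Oracle complexity; Lower bounds.

## 1. Introduction

Given continuous functions $f_1,\dots,f_m$ on $\mathbb R^n$ and a compact convex set $X$ of diameter at most $D$, the feasibility problem asks for a point satisfying

$$x\in X\quad\text{and}\quad F(x):=\max_{i=1,\dots,m}f_i(x)\le0. \tag{1.1}$$

For convex $f_i$, projection and subgradient methods for (1.1) are surveyed in [1]. The quasi-convex feasibility problem (QFP), which also covers the ratio constraints of economic and financial models, was considered by Goffin, Luo and Ye [6]. Quasi-subgradient methods for it were developed in [2, 8, 11] under a Hölder condition of order $p$ and modulus $L$. To reach $F(x)\le\delta$ with exact quasi-subgradients, the classical subgradient and cutting-plane schemes [18] need about $\min\{\kappa^2,n\}$ steps, where $\kappa:=D(L/\delta)^{1/p}$.

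A systematic error in the direction cannot be averaged out. Its effect was analyzed by Nedić and Bertsekas [17] for convex minimization, by Hu, Yang and Sim [10] for quasi-convex minimization, and by Hu, Liu and Li [9] for the QFP. The incremental method of [9] uses exact function values, together with unit $\varepsilon$-quasi-subgradients perturbed by vectors of norm at most $R$. With diminishing stepsizes it satisfies

$$\liminf_{k\to\infty}F(x_k)\le\varepsilon+2L\left(\tfrac12mRD\right)^p. \tag{1.2}$$

Such estimates say nothing about accuracies below the *noise floor* $L(RD)^p$, that is, about the range $R\kappa>1$. They leave open whether the noisy directions are still of any use there, and what the noise costs the best possible method.

We answer these questions for constraints that have no plateau at a positive level. The table gives the worst-case number of queries up to logarithmic factors, for $R\le1$, $R\kappa\ge256$, large $n$ and fixed $m$. Every entry is both an upper and a lower bound (Theorem 4.4).

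| | $\varepsilon=0$ | any $\varepsilon>0$ |
|---|---|---|
| randomized methods | $n\min\{R^2\kappa^2,n\}$ | $n\min\{\kappa^2,n\}$ |
| deterministic methods | $n\min\{\kappa^2,n\}$ | $n\min\{\kappa^2,n\}$ |

Thus every accuracy is attainable, but a dimension-free rate is impossible once $R\kappa\ge256$. When $\varepsilon=0$, a randomized method saves a factor of up to $R^{-2}$ by using the noisy directions, while a deterministic method may as well discard them. Error and noise, which add in (1.2), interact strongly in the complexity: an arbitrarily small $\varepsilon$ destroys the whole saving. If plateaus are allowed, the complexity is exponential in $n$ (Remark 4.1).

The randomized upper bound comes from a change in the direction used in [9]. We draw a Gaussian vector whose covariance is adapted to the noisy quasi-subgradient, and let one comparison of function values choose its sign. For $\varepsilon=0$ and plateau-free constraints, the resulting incremental method needs $O(m\kappa^2+nR^2\kappa^2)$ queries, and with diminishing stepsizes it converges almost surely to a feasible point. No smoothness is required, because the sublevel set of a continuous quasi-convex function through a random point is likely to contain a ball of controlled radius through that point (Lemma 2.2).

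The closest complexity results concern methods that use only function values, which corresponds to $R=1$. For convex functions, Protasov [20] and Lee, Sidford and Vempala [13] obtained $\widetilde O(n^2)$ upper bounds. Kerger [12] proved a nearly quadratic deterministic lower bound, and Zhang, Zhang, Qi and Lin [27] proved the randomized lower bound $\widetilde\Omega(n\min\{\kappa^2,n\})$. Our hard instances are built from the families in these two papers. Quasi-convex minimization by comparisons was studied in [5] under smoothness, and by Scheinberg and Xiong [23] under a regularity condition on the level sets.

Our upper bounds also draw on earlier ideas. Directions are estimated from signs in [19, 22], and surrogate gradients shape a search distribution in [14]. Marsden, O'Carroll, Sidford and Zhang [15], working with unbiased noise, observed that a random cut need only be accurate in the direction of one fixed solution. To our knowledge, the dependence on $R$ in the table and the two separations it displays are new.

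Section 2 contains the geometric lemmas. Section 3 presents the methods and the upper bounds, and Section 4 proves the lower bounds.

## 2. Notations and preliminary results

We write $\mathbb B(x,\rho)$ for a closed Euclidean ball, $\mathbb S$ for the unit sphere, $\mathrm P_X$ for the projection onto $X$ and $|A|$ for Lebesgue measure. We put $a_+:=\max\{a,0\}$ and $\operatorname{sgn}0:=1$. A function is quasi-convex if its sublevel sets are convex. Constants in $O(\cdot)$ are absolute.

**Definition 2.1.** Let $f:\mathbb R^n\to\mathbb R$ be continuous and quasi-convex.

(i) For $\varepsilon\ge0$, the *$\varepsilon$-quasi-subdifferential* of $f$ at $x$ is
$$\partial^{\rm Q}_\varepsilon f(x):=\{g:\langle g,y-x\rangle\le0\text{ whenever }f(y)<f(x)-\varepsilon\},$$
and $\partial^{\rm Q}f:=\partial^{\rm Q}_0f$.

(ii) $f$ satisfies the *Hölder condition* of order $p\in(0,1]$ with modulus $L$ at $x^*$ if $|f(y)-f(x^*)|\le L\|y-x^*\|^p$ for all $y\in\mathbb R^n$.

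(iii) $f$ is *plateau-free* if $\{f\le0\}\neq\emptyset$ and $\{f=t\}$ has empty interior for every $t>0$.

(iv) A point $x$ is *$\rho$-regular* for $f$ if $x\in\mathbb B(y,\rho)\subseteq\{f\le f(x)\}$ for some $y$.

By separation, $\partial^{\rm Q}f(x)$ always contains a unit vector. Convex functions, and more generally continuous semistrictly quasi-convex functions, are plateau-free as soon as they take a nonpositive value.

The first lemma is [9, Lemma 2.2], which we also need at points outside $X$.

**Lemma 2.1.** *Let $f$ be continuous and quasi-convex, and let it satisfy the Hölder condition at a point $x^*$ with $f(x^*)\le0$. If $f(x)>\varepsilon$ and $g\in\partial^{\rm Q}_\varepsilon f(x)\cap\mathbb S$, then*
$$\langle g,x-x^*\rangle\ge\big((f(x)-\varepsilon)/L\big)^{1/p}.$$

*Proof.* If $t\ge0$ and $Lt^p<f(x)-\varepsilon$, then $f(x^*+tg)<f(x)-\varepsilon$. Hence $\langle g,x^*+tg-x\rangle\le0$. □

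For the boundary of a single convex body, rolling-ball results are due to McMullen [16] and to Schütt and Werner [24]. The next lemma treats all level sets of a quasi-convex function at once, with a bound that does not depend on the function. It plays the role that near-linearity at a random point plays for convex Lipschitz functions in [13]. See also [3] for regularization by dilating sublevel sets.

**Lemma 2.2.** *Let $f:\mathbb R^n\to\mathbb R$ be continuous and quasi-convex, and let $0<\rho<s$. A uniformly distributed point of any ball $\mathbb B(z,s)$ is $\rho$-regular with probability at least $(1-\rho/s)^n$.*

*Proof.* Define the continuous functions
$$\bar f(y):=\max_{\mathbb B(y,\rho)}f,\qquad f^\circ(x):=\min_{\mathbb B(x,\rho)}\bar f.$$
Then $f^\circ\ge f$, with equality exactly at the $\rho$-regular points. Fix $\alpha>0$. For $j\in\mathbb Z$, put $C_j:=\{f\le j\alpha\}$ and
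$$E_j:=\{y\in\mathbb B(z,s-\rho):j\alpha<\bar f(y)\le(j+1)\alpha\},\qquad G_j:=\big(E_j+\mathbb B(0,\rho)\big)\setminus C_j.$$
These sets are $\sigma$-compact. On $G_j$ we have $j\alpha<f\le f^\circ\le(j+1)\alpha$. Hence the $G_j$ are disjoint subsets of $\mathbb B(z,s)\cap\{f^\circ<f+\alpha\}$.

We claim that $|G_j|\ge|E_j|$. This is clear if $E_j$ or $C_j$ is empty. Otherwise $C_j$ is a nonempty closed convex proper subset of $\mathbb R^n$, and
$$\phi(y):=\max_{a\in\mathbb S}\Big(\langle a,y\rangle-\sup_{c\in C_j}\langle a,c\rangle\Big)$$
is finite, convex and $1$-Lipschitz, and is positive exactly outside $C_j$. The maximum is attained by upper semicontinuity.

Let $y\in E_j$. The ball $\mathbb B(y,\rho)$ is not contained in $C_j$, so $\phi(y)>-\rho$. Take a maximizing $a$ and set $x:=y+\rho a$. Then $\phi(x)\ge\phi(y)+\rho>0$, so $x\in G_j$. Since $a$ is a subgradient of $\phi$ at $y$, we also have $y=\operatorname{prox}_{\rho\phi}(x)$. Thus $E_j$ lies in the image of $G_j$ under a nonexpansive map, which proves the claim.

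Summing over $j$ gives $|\mathbb B(z,s)\cap\{f^\circ<f+\alpha\}|\ge|\mathbb B(z,s-\rho)|$. Now let $\alpha\downarrow0$. □

**Lemma 2.3.** *Let $f$ be continuous, quasi-convex and plateau-free. Let $f(x)>0$ and $\nu\in\partial^{\rm Q}f(x)\cap\mathbb S$.*

(i) *If $f(y)\le f(x)$, then $\langle\nu,y-x\rangle\le0$.*

(ii) *If $x$ is $\rho$-regular, $u\in\mathbb S$, $h>0$ and $\langle\nu,u\rangle\le-h/(2\rho)$, then $f(x+hu)\le f(x)$.*

*Proof.* The convex set $C:=\{f\le f(x)\}$ has nonempty interior, so it is the closure of its interior. The level set through $x$ has empty interior. Hence $\{f<f(x)\}$ is dense in $C$, and (i) follows.

Suppose that $x\in\mathbb B(y,\rho)\subseteq C$. Applying (i) to $y+\rho\nu$ gives $\langle\nu,x-y\rangle\ge\rho\ge\|x-y\|$, so $y=x-\rho\nu$. Under the hypothesis of (ii),
$$\|x+hu-y\|^2=\rho^2+2h\rho\langle\nu,u\rangle+h^2\le\rho^2. \qquad □$$

We close the section with two classical ways of using cuts. Fix $x^*\in X$ and $0<\rho\le D$. Call a vector $d\ne0$ a *$\rho$-cut at $z$* if $\langle d,z-x^*\rangle\ge\rho\|d\|$.

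**Lemma 2.4.** *Suppose that $d_t$ is a $\rho$-cut at $z_t\in X$ for $t=1,\dots,N$.*

(i) *If $z_{t+1}=\mathrm P_X(z_t-\rho d_t/\|d_t\|)$, then $N\le(D/\rho)^2$.*

(ii) *If $z_t$ is the centroid of $X_t$, where $X_1=X$ and $X_{t+1}=\{y\in X_t:\langle d_t,y-z_t\rangle\le0\}$, then $N\le3n\ln(D/\rho)$.*

*Proof.* In (i), each step decreases $\|z_t-x^*\|^2$ by at least $\rho^2$. In (ii), every $X_t$ contains $x^*+(\rho/D)(X-x^*)$. By Grünbaum's theorem [7], a halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume. Taking volumes in the affine hull of $X$, we obtain $(\rho/D)^n\le(1-1/e)^N$. □

## 3. The sign-corrected quasi-subgradient method for the quasi-convex feasibility problem

Let $f_1,\dots,f_m$ be continuous and quasi-convex on $\mathbb R^n$, and suppose that the solution set $S$ of (1.1) is nonempty. We make three assumptions.

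**Assumption 3.1.** $X$ is compact and convex, with diameter at most $D$. Each $f_i$ satisfies the Hölder condition of order $p$ with modulus $L$ at every point of $S$.

**Assumption 3.2.** Each $f_i$ is plateau-free.

**Assumption 3.3.** A *query* $(i,x)$, with $x\in\mathbb R^n$, returns $f_i(x)$. If $f_i(x)>\varepsilon$, it also returns a vector $\hat g$ with $\|\hat g-g\|\le R$ for some $g\in\partial^{\rm Q}_\varepsilon f_i(x)\cap\mathbb S$. Here $\varepsilon\ge0$ and $0<R\le1$. The choice of $g$ and $\hat g$ may depend on everything that has happened so far.

A *$\delta$-solution* is a point $x\in X$ with $F(x)\le\delta$. For $0<\delta\le LD^p$, we write
$$r:=(\delta/L)^{1/p},\quad\kappa:=D/r,\quad q:=R\kappa,\quad\ell:=\ln(10n\kappa),$$
$$K:=\min\{\kappa^2,n\},\qquad K_R:=\min\{q^2,n\}.$$

A method knows $X$ and the parameters, makes a bounded number of queries, and outputs a point of $X$. Only queries are counted. For every instance and every admissible oracle, a deterministic method must output a $\delta$-solution, and a randomized method must do so with probability at least $2/3$. Methods and oracles are taken to be measurable.

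### 3.1. Sign-corrected incremental quasi-subgradient method

Let $\varepsilon=0$. The following procedure uses $M+2$ queries, all to the same component.

> **Procedure** $\mathrm{DIR}(i,z,M,s,\beta)$, where $f_i(z)>0$, $M\ge1$, $s>0$ and $0<\beta<1$.
>
> 1. Draw $\zeta$ uniformly from $\mathbb B(0,s)$ and query $f_i$ at $z+\zeta$ and $z-\zeta$. Let $x$ be one of these points with the larger value, and let $\hat g$ be the vector returned at $x$.
> 2. Put $H:=\hat g\hat g^\top+R^2I$ and $h:=sR\beta^{5/2}/\big(16(nM)^{3/2}\big)$.
> 3. For $l=1,\dots,M$, draw $w_l\sim\mathcal N(0,H)$ independently and put $u_l:=H^{-1}w_l$. Set $\sigma_l:=1$ if $f_i(x+hu_l/\|u_l\|)>f_i(x)$, and $\sigma_l:=-1$ otherwise.
> 4. Return $d:=\frac1M\sum_l\sigma_lw_l$.

> **Algorithm 1: Sign-corrected incremental quasi-subgradient method.**
>
> Choose $x_0\in X$, a threshold $\tau\ge0$, a batch size $M$ and sequences $\{v_k\},\{s_k\},\{\beta_k\}$. For $k=0,1,\dots$:
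>
> 1. Put $z_{k,0}:=x_k$.
> 2. For $i=1,\dots,m$: if $f_i(z_{k,i-1})\le\tau$, put $z_{k,i}:=z_{k,i-1}$. Otherwise make the *update*
> $$z_{k,i}:=\mathrm P_X\big(z_{k,i-1}-v_k\,\mathrm{DIR}(i,z_{k,i-1},M,s_k,\beta_k)\big).$$
> 3. If no update was made in this cycle, stop and output $x_k$. Otherwise put $x_{k+1}:=z_{k,m}$.

**Remark 3.1.** The comparison is made along $H^{-1}w_l$, whereas the step is taken along $w_l$. This is what removes the bias of $\hat g$. Since $H$ is a rank-one perturbation of $R^2I$, each sample takes $O(n)$ arithmetic operations.

### 3.2. Convergence analysis

Fix $x^*\in S$. In a call of DIR, quasi-convexity gives $f_i(x)\ge f_i(z)$. By Lemma 2.1, the quasi-subgradient $g\in\partial^{\rm Q}f_i(x)$ behind $\hat g$ satisfies
$$0<\|g\|\le1,\qquad\|\hat g-g\|\le R,\qquad\langle g,z-x^*\rangle\ge(f_i(z)/L)^{1/p}-s\|g\|. \tag{3.1}$$
We will not use the equality $\|g\|=1$, so that the analysis also covers Corollary 4.1. Define the ideal direction
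$$d^0:=\frac1M\sum_{l=1}^M\operatorname{sgn}\langle g,u_l\rangle\,w_l.$$

**Lemma 3.1.** *Suppose that Assumptions 3.1–3.3 hold with $\varepsilon=0$, and condition on the history before a call of DIR.*

(i) *$\mathbb P(d\ne d^0)\le\beta$.*

(ii) *Given also $x$, $g$ and $\hat g$, we have $\mathbb Ed^0=\lambda g$, where $\lambda\ge1/\sqrt\pi$ and $\lambda\|g\|\le2$. Moreover,*
$$\mathbb E\|w_l\|^2\le4+nR^2,\qquad\mathbb E\|d^0\|^2\le4+(4+nR^2)/M.$$

*Proof.* Since $\|\hat g\|\le2$, we have $R^2I\preceq H\preceq5I$.

(i) Put $\rho:=\beta s/(4n)$. By Lemma 2.2, both points $z\pm\zeta$ are $\rho$-regular with probability at least $1-\beta/2$. Suppose that they are, and put $\nu:=g/\|g\|$. By Lemma 2.3, $\sigma_l\neq\operatorname{sgn}\langle g,u_l\rangle$ is possible only if
$$-h\|u_l\|/(2\rho)<\langle\nu,u_l\rangle\le0. \tag{3.2}$$
We have $u_l\sim\mathcal N(0,H^{-1})$. Hence $\mathbb E\|u_l\|^2\le n/R^2$, and $\langle\nu,u_l\rangle$ has variance at least $1/5$, so its density is less than $1$. Put $\beta':=\beta/(2M)$ and $U:=\sqrt{2n/\beta'}/R$, and note that $h=\beta'\rho/U$. The probability of (3.2) is at most
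$$\mathbb P(\|u_l\|>U)+hU/(2\rho)\le\beta'.$$
A union bound over $l$ proves (i).

(ii) The variable $Y:=\langle g,u_l\rangle$ is centered Gaussian with variance $\gamma^2:=g^\top H^{-1}g$, and $\mathbb E[Yw_l]=g$. Therefore $\mathbb E[w_l\mid Y]=Yg/\gamma^2$, and
$$\mathbb E[\operatorname{sgn}(Y)w_l]=\lambda g,\qquad\lambda:=\sqrt{2/\pi}\,/\gamma.$$
Let $B$ be the $n\times(n+1)$ matrix $[\hat g,\ RI]$. Then $H=BB^\top$, and $g=B\xi$ for the vector $\xi:=(1,(g-\hat g)/R)$. Since $B^\top H^{-1}B$ is an orthogonal projection, $\gamma^2\le\|\xi\|^2\le2$. Also $\gamma^2\ge\|g\|^2/5$. These inequalities give the two bounds on $\lambda$. The remaining bounds follow from $\operatorname{tr}H\le4+nR^2$ and independence. □

We first consider constant stepsizes.

**Theorem 3.1.** *Suppose that Assumptions 3.1–3.3 hold with $\varepsilon=0$. Let $N:=\lceil360\kappa^2\rceil$, and run Algorithm 1 with*
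$$\tau=\delta,\quad M=\lceil nR^2\rceil,\quad v_k\equiv r/18,\quad s_k\equiv r/10,\quad\beta_k\equiv1/(10N).$$
*With probability at least $4/5$, it stops at a $\delta$-solution after at most*
$$N(m+nR^2+3)=O(m\kappa^2+nq^2)$$
*queries.*

*Proof.* Consider an update from a point $z$. By (3.1) and Lemma 3.1, conditionally on the past,
$$\mathbb E\langle d^0,z-x^*\rangle\ge0.9r/\sqrt\pi\ge r/2,\qquad\mathbb E\|d^0\|^2\le9.$$
With $v=r/18$, this gives
$$\mathbb E\|z-vd^0-x^*\|^2\le\|z-x^*\|^2-r^2/36. \tag{3.3}$$

Let $B_t$ be the event that a $t$-th update takes place and that $d=d^0$ in all earlier updates. On $B_t$, let $\Phi_t$ be the squared distance to $x^*$ just before the $t$-th update, and let $\Phi_t:=0$ off $B_t$. By (3.3) and nonexpansiveness of $\mathrm P_X$,
$$\mathbb E\Phi_{t+1}\le\mathbb E\Phi_t-\mathbb P(B_t)\,r^2/36.$$
The events $B_t$ decrease and $\Phi_1\le D^2$, so $\mathbb P(B_N)\le36\kappa^2/N\le1/10$. By Lemma 3.1(i), an $N$-th update takes place with probability at most $1/5$.

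If there are fewer than $N$ updates, then there are at most $N$ cycles, and the last one verifies that $F(x_k)\le\delta$. A cycle costs $m$ queries, plus $M+2$ for each update. □

With diminishing stepsizes, the tolerance in (1.2) disappears.

**Theorem 3.2.** *Suppose that Assumptions 3.1–3.3 hold with $\varepsilon=0$. Let $v_k\in(0,1)$ satisfy $\sum v_k=\infty$ and $\sum v_k^2<\infty$. Run Algorithm 1 with $\tau=0$, $M=1$, $s_k=v_k$ and $\beta_k=v_k^2$. Almost surely, it either stops at a point of $S$ or generates a sequence converging to a point of $S$.*

*Proof.* If the algorithm stops, continue the sequence as a constant. Put $\Gamma^2:=4+nR^2$. In an update we have $\|d\|=\|d^0\|=\|w_1\|$. Lemma 3.1, (3.1) and the Cauchy–Schwarz inequality give
$$\mathbb E\|d-d^0\|\le2\Gamma v_k,\qquad\mathbb E\langle d^0,z-x^*\rangle\ge\tfrac12(f_i(z)/L)^{1/p}-2v_k.$$
Hence every sub-iteration satisfies, conditionally on the past,
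$$\mathbb E\|z_{k,i}-x^*\|^2\le\|z_{k,i-1}-x^*\|^2-v_k\big(f_i(z_{k,i-1})_+/L\big)^{1/p}+(4+4\Gamma D+\Gamma^2)v_k^2.$$
By the supermartingale convergence theorem [21], almost surely $\|x_k-x^*\|$ converges and
$$\sum_kv_k\sum_if_i(z_{k,i-1})_+^{1/p}<\infty.$$
Using a countable dense subset of $S$, we may assume that $\|x_k-x^*\|$ converges for all $x^*\in S$ simultaneously.

Since $\sum_{k,i}\mathbb E\|z_{k,i}-z_{k,i-1}\|^2<\infty$, we also have $z_{k,i}-x_k\to0$ almost surely. Because $\sum v_k=\infty$, the inner sum in the last display tends to zero along a subsequence. By compactness and continuity, $\{x_k\}$ has a cluster point $\bar x\in S$. As $\|x_k-\bar x\|$ converges, its limit is zero. □

When $\kappa^2>n$, cutting planes are preferable. The number of comparisons needed for one cut then depends only logarithmically on the dimension.

**Theorem 3.3.** *Suppose that Assumptions 3.1–3.3 hold with $\varepsilon=0$. There is a randomized method that finds a $\delta$-solution with probability at least $9/10$ using $O(mn\ell+n(1+q)^2\ell^2)$ queries.*

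*Proof.* Put $\beta:=(10n\kappa)^{-3}$ and $M:=\lceil128(1+3q)^2\ln(1/\beta)\rceil$. Use the scheme of Lemma 2.4(ii). At a centroid $z$, evaluate all components and stop if $F(z)\le\delta$. Otherwise choose $i$ with $f_i(z)>\delta$ and cut with $d:=\mathrm{DIR}(i,z,M,r/10,\beta)$.

Condition on $x$, $g$ and $\hat g$. Write $y:=z-x^*$ and $a:=\langle g,y\rangle$, so that $a\ge0.9r$. The variables $Z_l:=\operatorname{sgn}\langle g,u_l\rangle\langle w_l,y\rangle$ are independent, with mean $\lambda a\ge a/2$. Each $|Z_l|$ is the absolute value of a centered Gaussian variable with standard deviation
$$b=\big(\langle\hat g,y\rangle^2+R^2\|y\|^2\big)^{1/2}\le a+2RD\le(1+3q)a.$$
If $Z_l'$ is an independent copy of $Z_l$, then Jensen's inequality and convexity of $\cosh$ give, for all real $t$,
$$\mathbb Ee^{t(Z_l-\mathbb EZ_l)}\le\mathbb E\cosh\big(t(Z_l-Z_l')\big)\le\mathbb E\cosh(2tZ_l)=e^{2t^2b^2}.$$
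By the Chernoff bound,
$$\mathbb P\big(\langle d^0,y\rangle<a/4\big)\le\exp\big(-Ma^2/(128b^2)\big)\le\beta.$$

Moreover $\mathbb E\|d\|^2\le5n$, so $\|d\|\le\sqrt{5n/\beta}$ with probability at least $1-\beta$. Together with Lemma 3.1(i), this shows that $d$ is a $\rho$-cut with probability at least $1-3\beta$, where $\rho:=r\sqrt{\beta/n}/12$.

Since $D/\rho\le(10n\kappa)^3$, Lemma 2.4(ii) allows at most $9n\ell$ such cuts. The method therefore stops within $9n\ell$ calls of DIR, except with probability at most $30n\ell\beta\le1/10$. □

The last upper bound is auxiliary. Part (i) is the standard observation that small noise is harmless. Part (ii) ignores the returned vectors. It uses the orthogonal-complement construction of [23], with rapidly shrinking steps in place of the regularity assumed there; compare [20] for convex functions.

**Theorem 3.4.** *Suppose that Assumptions 3.1–3.3 hold.*

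(i) *If $q\le1/4$ and $\varepsilon\le(1-2^{-p})\delta$, a deterministic method finds a $\delta$-solution with $O(m\min\{\kappa^2,n\ell\})$ queries.*

(ii) *For all $q$ and $\varepsilon$, a deterministic method finds a $\delta$-solution with $O((m+n\ell)\min\{\kappa^2,n\ell\})$ queries.*

*Proof.* By Lemma 2.4, it suffices to produce an $(r/8)$-cut at a point $z\in X$ with $f_i(z)>\delta$. In case (i), Lemma 2.1 gives
$$\langle\hat g,z-x^*\rangle\ge r/2-RD\ge r/4,$$
so $\hat g$ is such a cut.

For (ii), we construct a cut from $O(n\ell)$ values. Put $\theta:=1/(24\kappa\sqrt n)$, $h_t:=r\theta^t$ and $y_0:=z$. The $t$-th *test*, applied to a unit vector $u_t$, evaluates $f_i(y_{t-1}+h_tu_t)$. If this exceeds $f_i(y_{t-1})$, set $y_t:=y_{t-1}+h_tu_t$ and give $u_t$ the label $\sigma_t:=1$. Otherwise set $y_t:=y_{t-1}$ and $\sigma_t:=-1$.

Let $y_T$ be the final point, and let $g\in\partial^{\rm Q}f_i(y_T)\cap\mathbb S$. For either outcome of a test,
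$$f_i(y_t-\sigma_th_tu_t)\le f_i(y_t)\le f_i(y_T).$$
Lemma 2.3(i) therefore gives
$$\sigma_t\langle g,u_t\rangle\ge-\|y_T-y_t\|/h_t\ge-2\theta\quad\text{for all }t. \tag{3.4}$$

We choose the tests as follows. Start with $d_1:=e_1$, the first coordinate vector. For $j=2,\dots,n$, test $d_{j-1}$ and give $-d_{j-1}$ the opposite label. Bisect the semicircle from $d_{j-1}$ through $e_j$ to $-d_{j-1}$ until two vectors with opposite labels are within distance $\theta$. Let $b_j$ be one of them, so that $|\langle g,b_j\rangle|\le3\theta$ by (3.4). Let $d_j$ be a unit vector orthogonal to $b_j$ in the span of $d_{j-1}$ and $e_j$. Finally, test $d_n$ and multiply it by its label to obtain $d$. This takes $O(n\ell)$ tests.

The vectors $b_2,\dots,b_n,d$ are orthonormal. Thus the component of $g$ orthogonal to $d$ has norm at most $1/(8\kappa)$. Since $\langle g,d\rangle\ge-2\theta$, it follows that $\langle g,d\rangle>0$ and $\|g-d\|\le1/(4\kappa)$. Using Lemma 2.1 at $y_T$ and $\|y_T-z\|\le r/4$, we obtain
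$$\langle d,z-x^*\rangle\ge r-r/4-r/4=r/2. \qquad □$$

## 4. Lower bounds

The hard instances have one constraint, and $X$ is a ball. Rescaling the variable does not change $\kappa$ or $q$, so we take
$$X=\mathbb B(0,1),\qquad r=2/\kappa=2R/q.$$
In each instance the returned vector is a fixed function of the query point.

We use the following observation. Let $\phi$ be convex and $1$-Lipschitz, with $\min_X\phi\le0$. Then $f:=L\phi_+^p$ satisfies Assumptions 3.1 and 3.2, and $f\le\delta$ is equivalent to $\phi\le r$. Wherever $\phi>0$, its normalized subgradients belong to $\partial^{\rm Q}f\subseteq\partial^{\rm Q}_\varepsilon f$.

### 4.1. Adaptive queries to a Gaussian maximum

Let $k\ge2$, and let $V=(V_1,\dots,V_k)$ consist of independent standard Gaussian vectors in $\mathbb R^N$. A *max-query* $(b,y)\in\mathbb R^k\times\mathbb R^N$ is answered by $(j,\langle V_j,y\rangle)$, where $j$ is the least maximizer of $b_j+\langle V_j,y\rangle$.

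The product structure in the next proof is used in [12, 27]. Part (i) is a coupling form of the posterior-mean estimate of [27], and part (ii) is related to the common wide direction of [12]. We derive both from one transportation inequality.

**Lemma 4.1.** *Let $\Pi$ be the list of answers to $T$ adaptive max-queries of a deterministic strategy, and put $\Delta:=6T\ln(2k)$. On an enlarged probability space, the following hold.*

(i) *There is a standard Gaussian vector $\xi$, independent of $\Pi$, such that $\mathbb E\|\sum_jV_j-\sqrt k\,\xi\|^2\le\Delta$.*

(ii) *There are vectors $\xi',V_1',\dots,V_k'$, each standard Gaussian but not independent of one another, such that $V'$ almost surely produces the same list $\Pi$ and $\mathbb E\sum_j\|V_j'-\xi'\|^2\le\Delta$.*

*Proof.* A list of answers $(j_t,\omega_t)_{t\le T}$ determines the queries $(b^t,y^t)$. The set of all $V$ producing this list is a product $C_1\times\dots\times C_k$. Here $C_j$ is the subset of the affine space
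$$A_j:=\{v:\langle v,y^t\rangle=\omega_t\text{ whenever }j_t=j\}$$
defined by the inequalities $b^t_j+\langle v,y^t\rangle\le b^t_{j_t}+\omega_t$, which are strict when $j<j_t$. The codimensions of the $A_j$ sum to at most $T$. Let $o_j$ be the point of $A_j$ nearest the origin, let $\gamma_j$ be the standard Gaussian measure on $A_j$ centered at $o_j$, and put $\pi_j:=\gamma_j(C_j)$.

Fix $J=(j_1,\dots,j_T)$. Consider the artificial run that answers query $t$ by $(j_t,\langle V_{j_t},y^t\rangle)$, whether or not $j_t$ is a maximizer, and call its list $\Pi^J$. This run observes adaptively chosen linear functionals of $V$. Gram–Schmidt orthogonalization and induction on $t$ give two facts:

- Given $\Pi^J$, the law of $V$ is $\bigotimes_j\gamma_j$.
- Each step increases $\sum_j\|o_j\|^2$ either by zero or by the square of a standard normal variable independent of the past.

In particular, $\mathbb E\exp(\frac14\sum_j\|o_j\|^2)\le2^{T/2}$ in the artificial run.

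The true run has index sequence $J$ exactly when $V\in\prod_jC_j(\Pi^J)$, and then $\Pi=\Pi^J$. Given $\Pi^J$, this event has probability $\prod_j\pi_j$. Consequently, given $\Pi$, the vectors $V_j$ are independent with laws $\mu_j:=\gamma_j(\,\cdot\mid C_j)$. Summing over the $k^T$ sequences $J$, we obtain for the true run
$$\mathbb E\prod_j\pi_j^{-1}\le k^T,\qquad\mathbb E\exp\Big(\frac14\sum_j\|o_j\|^2\Big)\le(\sqrt2\,k)^T. \tag{4.1}$$

Let $W_2$ denote the quadratic Wasserstein distance. Talagrand's inequality [25] states that $W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)$ for a standard Gaussian measure $\gamma$. Thus $W_2^2(\mu_j,\gamma_j)\le2\ln(1/\pi_j)$. Adding the directions orthogonal to $A_j$ gives
$$W_2^2\big(\mu_j,\mathcal N(0,I)\big)\le2\ln(1/\pi_j)+\|o_j\|^2+\operatorname{codim}A_j.$$
By (4.1) and Jensen's inequality,
$$\mathbb E\sum_jW_2^2\big(\mu_j,\mathcal N(0,I)\big)\le2T\ln k+4T\ln(\sqrt2\,k)+T\le\Delta. \tag{4.2}$$
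Optimal couplings can be chosen measurably in $\Pi$ [26, Corollary 5.22].

(i) Given $\Pi$, couple each $V_j$ optimally to a standard Gaussian vector $\xi_j$, independently over $j$. Then $\xi:=k^{-1/2}\sum_j\xi_j$ is standard Gaussian and independent of $\Pi$. For $i\ne j$, conditional independence gives
$$\mathbb E\langle V_i-\xi_i,V_j-\xi_j\rangle=\mathbb E\big\langle\mathbb E[V_i\mid\Pi],\mathbb E[V_j\mid\Pi]\big\rangle=\mathbb E\langle V_i,V_j\rangle=0.$$
The claim follows from (4.2).

(ii) Given $\Pi$, draw a single standard Gaussian vector $\xi'$, and couple each $V_j'\sim\mu_j$ optimally to it. Then $V_j'\in C_j$ almost surely, and $V_j'$ has the same unconditional law as $V_j$. The estimate is again (4.2). □

From now on, let $k\le N/16$ and put
$$a_j:=\frac{V_j}{2\sqrt N},\quad\bar a:=\frac1k\sum_ja_j,\quad\alpha:=\frac1{4\sqrt k},\quad G(y):=\max_j\langle a_j,y\rangle+\alpha.$$
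Call $y\in\mathbb R^N$ a *hit* if $\|y\|\le2$ and $\langle\bar a,y\rangle\le-\alpha/2$.

The singular values of a standard Gaussian $N\times k$ matrix lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [4, Theorem II.13]. Hence the event $\mathcal G$ that all singular values of $A:=[a_1,\dots,a_k]$ lie in $[1/4,1]$ has probability at least $1-2e^{-N/32}$. On $\mathcal G$, with $\mathbf 1:=(1,\dots,1)$ and $y^*:=-\alpha A(A^\top A)^{-1}\mathbf 1$, we have
$$\|a_j\|\le1,\qquad\|\bar a\|\le4\alpha,\qquad\|y^*\|\le1,\qquad\langle a_j,y^*\rangle=-\alpha. \tag{4.3}$$
In particular, $G(y^*)=0$, and every point of $\mathbb B(y^*,1/8)$ is a hit.

**Lemma 4.2.** *Let $N$ exceed a suitable absolute constant, and suppose that*
$$T\le10^{-4}Nk/\ln(2k). \tag{4.4}$$
*For any $T+1$ points determined by the answers to $T$ max-queries, the probability that one of them is a hit is at most $1/4$. This also holds for randomized strategies.*

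*Proof.* Fix the random seed of the strategy. A hit $y$ satisfies $\langle\sum_jV_j,y/\|y\|\rangle\le-\sqrt{Nk}/8$. With $\xi$ from Lemma 4.1(i), this forces
$$\Big\|\sum_jV_j-\sqrt k\,\xi\Big\|\ge\sqrt{Nk}/16\qquad\text{or}\qquad\langle\xi,y/\|y\|\rangle\le-\sqrt N/16.$$
By Markov's inequality and the independence of $\xi$ from $\Pi$, the total probability is at most
$$256\Delta/(Nk)+(T+1)e^{-N/512}\le0.16+N^2e^{-N/512}. \qquad □$$

### 4.2. Hard instances

In the following theorems, $c>0$ and $n_0$ are absolute constants. The first embeds the family of [27] at a scale that the noise can conceal.

**Theorem 4.1.** *Let $n\ge n_0$, $q\ge256$ and $\varepsilon\ge0$. Under Assumptions 3.1–3.3, every randomized method needs at least $c\,nK_R/\ln K_R$ queries in the worst case.*

*Proof.* Let $N:=n-1$ and $k:=\lfloor\min\{(q/32)^2,N/16\}\rfloor$. For $x=(t,y)\in\mathbb R\times\mathbb R^N$, define
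$$\phi(t,y):=\tfrac12\big(|t|+R\,G(y)\big),\qquad f:=L\phi_+^p,\qquad\hat g(t,y):=(\operatorname{sgn}t,0).$$
On $\mathcal G$, the function $\phi$ is convex and $1$-Lipschitz, and it vanishes at $(0,y^*)\in X$. For an active index $j$, the subgradient $\frac12(\operatorname{sgn}t,Ra_j)$ makes an angle of at most $\arctan R\le R$ with $\hat g$. So the oracle is admissible.

Each query can be answered from one max-query. If $(t,y)$ is a $\delta$-solution, then
$$\langle\bar a,y\rangle+\alpha\le G(y)\le2r/R=4/q\le\alpha/2,$$
so $y$ is a hit. A successful method therefore outputs a hit with probability at least $\frac23\mathbb P(\mathcal G)>\frac14$. By Lemma 4.2, its number of queries violates (4.4). □

The next theorem rests on Lemma 4.1(ii): a deterministic method with few queries cannot distinguish independent vectors $V_j$ from a family that is, on average, close to one vector.

**Theorem 4.2.** *Let $n\ge n_0$, $q\ge256$ and $\varepsilon\ge0$. Under Assumptions 3.1–3.3, every deterministic method needs at least $c\,nK/\ln K$ queries in the worst case.*

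*Proof.* Let $k:=\lfloor\min\{(\kappa/128)^2,n/17\}\rfloor$ and $N:=n-k$. If $k<(q/16)^2$, then $K_R\le K\le128K_R$, and Theorem 4.1 gives the claim. So assume that $k\ge(q/16)^2$.

For $x=(t,y)\in\mathbb R^k\times\mathbb R^N$, write $\bar t:=\frac1k\sum_jt_j$ and define
$$\phi_V(t,y):=\frac12\max_j\Big\{t_j-\bar t+\frac R2\langle a_j,y\rangle\Big\}+4r,\qquad f_V:=L(\phi_V)_+^p.$$
The oracle returns the unit vector in the direction of $(e_j-\mathbf 1/k,0)$, where $j$ is the least active index. If all $\|a_j\|\le1$, then $\phi_V$ is $1$-Lipschitz. Since $\|e_j-\mathbf 1/k\|\ge1/\sqrt2$, the returned vector is then within $R$ of a normalized subgradient. Each query can be answered from one max-query.

Run the method against this oracle, and add a final query at its output $\hat x=(\hat t,\hat y)\in X$. Suppose that the total number $T$ of queries satisfies (4.4). Take $V'$ and $\xi'$ from Lemma 4.1(ii), and define $a_j'$ and $\bar a'$ from $V'$. With positive probability, $\mathcal G$ holds and
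$$\max_j\|a_j'\|\le1,\qquad\|\xi'\|\ge\tfrac34\sqrt N,\qquad\Big\|\frac1k\sum_jV_j'-\xi'\Big\|\le\tfrac14\sqrt N.$$
Indeed, the last inequality fails with probability at most $16\Delta/(Nk)<1/100$, and the other failure probabilities tend to zero as $N\to\infty$. Fix such an outcome. Then $\langle\bar a',\xi'/\|\xi'\|\rangle\ge1/4$.

We check that the instance $f_{V'}$ is feasible. Put
$$y:=-\frac{128}q\,\frac{\xi'}{\|\xi'\|},\qquad t_j:=-\frac R2\langle a_j',y\rangle.$$
Then $\|y\|\le1/2$ and $\|t\|\le64\sqrt k/\kappa\le1/2$, so $(t,y)\in X$. Moreover,
$$\phi_{V'}(t,y)=\frac R4\langle\bar a',y\rangle+4r\le-\frac{8R}q+4r=0.$$

The method receives the same answers on $V'$ as on $V$, including the answer at $\hat x$. Using (4.3) and $\sqrt k\ge q/16$, we obtain
$$\phi_{V'}(\hat x)=\phi_V(\hat x)\ge\frac R4\langle\bar a,\hat y\rangle+4r\ge4r-\frac R{4\sqrt k}\ge2r.$$
So the method fails on the admissible instance $f_{V'}$. □

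For $\varepsilon>0$, all values above $\delta$ can be compressed into an interval of length $\varepsilon$. The returned vector then need not describe the level set through the query point.

**Theorem 4.3.** *Let $n\ge n_0$, $q\ge256$ and $\varepsilon>0$. Under Assumptions 3.1–3.3, every randomized method needs at least $c\,nK/\ln K$ queries in the worst case.*

*Proof.* Let $N:=n-1$ and $k:=\lfloor\min\{(\kappa/32)^2,N/16\}\rfloor$, so that $2r\le\alpha/2$. Choose $\eta\in(0,r]$ with $L(r+2\eta)^p\le\delta+\varepsilon$. For $b>0$, define
$$\chi_b(s):=\begin{cases}s,&s\le b,\\ b+\eta\big(1-e^{-(s-b)/\eta}\big),&s>b.\end{cases}$$
This function is strictly increasing, $1$-Lipschitz and less than $b+\eta$. On $\mathcal G$, put $x^*:=(0,y^*)$. For $x=(t,y)\in\mathbb R\times\mathbb R^N$, define
$$\phi(x):=\max\{G(y),\|y\|-1\},\qquad\psi(x):=\max\big\{\chi_r(\|x-x^*\|),\ \chi_{r+\eta}(\phi(x))\big\},$$
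and let $f:=L\psi^p$.

The function $\psi$ is nonnegative, quasi-convex and $1$-Lipschitz, and $\psi(x^*)=\phi(x^*)=0$. A positive level set of $\psi$ lies in the union of a sphere and a positive level set of the convex function $\phi$, both of which are nowhere dense. Hence $f$ satisfies Assumptions 3.1 and 3.2. Since $f<\delta+\varepsilon$ everywhere,
$$\{f<f(x)-\varepsilon\}\subseteq\{f<\delta\}\subseteq\mathbb B(x^*,r)\quad\text{for all }x. \tag{4.5}$$

Suppose that $y$ is not a hit. Then $\phi(x)>\alpha/2\ge r+\eta$, and therefore
$$\psi(x)=\chi_{r+\eta}(\phi(x))>r. \tag{4.6}$$
Also $\|y-y^*\|>1/8$. The unit vector
$$g:=\frac1{\sqrt{1+R^2}}\Big(\operatorname{sgn}t,\ R\frac{y-y^*}{\|y-y^*\|}\Big) \tag{4.7}$$
is within $R$ of $(\operatorname{sgn}t,0)$, and
$$\langle g,x-x^*\rangle\ge R\|y-y^*\|/\sqrt2\ge R/12\ge r.$$
By (4.5), $g\in\partial^{\rm Q}_\varepsilon f(x)$. So the oracle may return $(\operatorname{sgn}t,0)$ whenever $y$ is not a hit. At the remaining points, let it return an exact unit quasi-subgradient.

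Now simulate the method by always answering with the value $L\chi_{r+\eta}(\phi(x))_+^p$ and the vector $(\operatorname{sgn}t,0)$. Each answer needs one max-query. On $\mathcal G$, the simulation agrees with the true run until the first query whose $y$-component is a hit. By (4.6), the $y$-component of a $\delta$-solution is a hit. So if the true run succeeds, the simulated queries or output contain a hit. This has probability at least $\frac23\mathbb P(\mathcal G)>\frac14$, and Lemma 4.2 shows that (4.4) is violated. □

### 4.3. The complexity below the noise floor

Let $\mathcal Q_{\rm ran}$ and $\mathcal Q_{\rm det}$ be the least numbers of queries that suffice, for randomized and deterministic methods respectively, on all problems with the given parameters.

**Theorem 4.4.** *There are absolute constants $c,C,n_0>0$ such that the following hold under Assumptions 3.1–3.3, for all $m\ge1$, $n\ge n_0$ and $q\ge256$.*

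(i) *If $\varepsilon=0$, then*
$$c\,\frac{nK_R}{\ln K_R}\le\mathcal Q_{\rm ran}\le C(mK+nK_R)\ell^2.$$

(ii) *For every $\varepsilon\ge0$,*
$$c\,\frac{nK}{\ln K}\le\mathcal Q_{\rm det}\le C(mK+nK)\ell^2.$$

(iii) *For every $\varepsilon>0$, the bounds in (ii) also hold for $\mathcal Q_{\rm ran}$.*

*Proof.* The lower bounds are Theorems 4.1–4.3, with the constraint repeated $m$ times. The upper bounds in (ii) and (iii) follow from Theorem 3.4(ii), and so does that in (i) when $q^2\ge n$. When $q^2<n$, use Theorem 3.1 if $\kappa^2\le n$, and Theorem 3.3 otherwise. □

The result also applies to additive noise on ordinary subgradients, as in [17].

**Corollary 4.1.** *Let the $f_i$ be convex and $L$-Lipschitz on $\mathbb R^n$, let $X$ be compact and convex with diameter at most $D$, and let $S\neq\emptyset$. Suppose that a query returns the exact value and a vector within $\sigma\le L$ of a subgradient. If $n\ge n_0$ and $\sigma D/\delta\ge256$, then the bounds of Theorem 4.4(i) and (ii) hold with $\kappa=LD/\delta$ and $q=\sigma D/\delta$.*

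*Proof.* Put $R:=\sigma/L$ and divide the returned vectors by $L$. At a point with $f_i(x)>0$, a subgradient divided by $L$ is a quasi-subgradient satisfying (3.1) with $p=1$. Hence the proofs of the upper bounds apply. For the lower bounds, use $L\phi$ and $L\phi_{V'}$ from Theorems 4.1 and 4.2, and return the subgradient used there with its $y$-block replaced by zero. □

**Remark 4.1.** Assumption 3.2 cannot be dropped, even when $\varepsilon=0$. Take $f(x)=L\min\{\|x-(0,y^*)\|,2r\}^p$, with $y^*$ uniform in the unit ball of $\mathbb R^{n-1}$. Wherever $\|y-y^*\|\ge6/q$, the value is $L(2r)^p$ and (4.7) is a quasi-subgradient, so the oracle may return $(\operatorname{sgn}t,0)$. These answers do not depend on $y^*$. By a union bound, every randomized method needs at least $\frac23(q/6)^{n-1}-1$ queries.

**Remark 4.2.** (i) The bounds of Theorem 4.4 match up to logarithms whenever the term $mK$ is dominated, and in particular for fixed $m$. They match for every $m$ if one query returns the data of all components. We do not claim that the term $mK$, which the same schemes incur without noise, is optimal.

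(ii) Exact function values are essential to our methods. The probing distance is polynomially small in Theorems 3.1 and 3.3, but exponentially small in Theorem 3.4(ii).

(iii) We prove no lower bound for $1/4<q<256$. The instance of Theorem 4.3 is not convex, and we leave open the randomized complexity of the convex problem with noisy $\varepsilon$-subgradients.

## References

[1] H. H. Bauschke, J. M. Borwein, On projection algorithms for solving convex feasibility problems, SIAM Rev. 38 (1996), 367–426.

[2] Y. Censor, A. Segal, Algorithms for the quasiconvex feasibility problem, J. Comput. Appl. Math. 185 (2006), 34–50.

[3] A. Daniilidis, D. Salas, Steepest geometric descent for regularized quasiconvex functions, arXiv:2310.01364, 2023.

[4] K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in Handbook of the Geometry of Banach Spaces, Vol. I, pp. 317–366, North-Holland, 2001.

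[5] A. V. Gasnikov, M. S. Alkousa, A. V. Lobanov, Y. V. Dorn, F. S. Stonyakin, I. A. Kuruzov, S. R. Singh, On quasi-convex smooth optimization problems by a comparison oracle, arXiv:2411.16745, 2024.

[6] J.-L. Goffin, Z.-Q. Luo, Y. Ye, On the complexity of a column generation algorithm for convex or quasiconvex feasibility problems, in Large Scale Optimization: State of the Art, pp. 182–191, Kluwer, 1994.

[7] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific J. Math. 10 (1960), 1257–1261.

[8] Y. Hu, G. Li, C. K. W. Yu, T. L. Yip, Quasi-convex feasibility problems: Subgradient methods and convergence rates, European J. Oper. Res. 298 (2022), 45–58.

[9] Y. Hu, Y. Liu, M. Li, The effect of deterministic noise on a quasi-subgradient method for quasi-convex feasibility problems, J. Appl. Numer. Optim. 2 (2020), 235–247.

[10] Y. Hu, X. Yang, C.-K. Sim, Inexact subgradient methods for quasi-convex optimization problems, European J. Oper. Res. 240 (2015), 315–327.

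[11] Y. Hu, C. K. W. Yu, X. Yang, Incremental quasi-subgradient methods for minimizing the sum of quasi-convex functions, J. Global Optim. 75 (2019), 1003–1028.

[12] P. Kerger, Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values, arXiv:2607.13335, 2026.

[13] Y. T. Lee, A. Sidford, S. S. Vempala, Efficient convex optimization with membership oracles, Conference on Learning Theory, 2018.

[14] N. Maheswaranathan, L. Metz, G. Tucker, D. Choi, J. Sohl-Dickstein, Guided evolutionary strategies: Augmenting random search with surrogate gradients, International Conference on Machine Learning, 2019.

[15] A. Marsden, L. O'Carroll, A. Sidford, C. Zhang, Isotropic noise in stochastic and quantum convex optimization, arXiv:2510.20745, 2025.

[16] P. McMullen, On the inner parallel body of a convex body, Israel J. Math. 19 (1974), 217–219.

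[17] A. Nedić, D. P. Bertsekas, The effect of deterministic noise in subgradient methods, Math. Program. 125 (2010), 75–99.

[18] A. S. Nemirovski, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[19] Y. Plan, R. Vershynin, Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach, IEEE Trans. Inform. Theory 59 (2013), 482–494.

[20] V. Yu. Protasov, Algorithms for approximate calculation of the minimum of a convex function from its values, Math. Notes 59 (1996), 69–74.

[21] H. Robbins, D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in Optimizing Methods in Statistics, pp. 233–257, Academic Press, 1971.

[22] A. Saha, T. Koren, Y. Mansour, Dueling convex optimization, International Conference on Machine Learning, 2021.

[23] K. Scheinberg, Z. Xiong, Function-free optimization via comparison oracles, arXiv:2604.26867, 2026.

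[24] C. Schütt, E. Werner, The convex floating body, Math. Scand. 66 (1990), 275–290.

[25] M. Talagrand, Transportation cost for Gaussian and other product measures, Geom. Funct. Anal. 6 (1996), 587–600.

[26] C. Villani, Optimal Transport: Old and New, Springer, 2009.

[27] H. Zhang, C. Zhang, Z. Qi, Z. Lin, Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization, arXiv:2607.16558, 2026.
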